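# Bounding Heterogeneous Causal Effects with Leaky Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaky instruments may affect the outcome directly, provided their direct effects obey a known bound. Watson et al. (2024) derived sharp bounds on the average treatment effect from such instruments, in a linear model where all units share the same coefficients. When units differ, those bounds can be too wide or have the wrong sign. We find the sharp bounds when every coefficient varies across units, with arbitrary dependence among the coefficients and any closed convex constraint on leakage. The bounds are the population means of the endpoints of each unit's own feasible interval. Neither the joint law of the reduced-form coefficients nor the law of this interval is identified. We prove that the law of each endpoint is nevertheless identified, if the instruments have rich support and the data have light tails. For $L_2$ leakage we give a closed form and show that the support condition is necessary. We also construct estimators, which attain the minimax rate for $L_1$ and $L_\infty$ leakage.

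## 1 Introduction

Instrumental variables (IVs) make causal inference possible when treatment and outcome have unmeasured common causes. The method requires instruments that are (A1) *relevant* to the treatment, (A2) *unconfounded*, and (A3) *exclusive*, meaning that they reach the outcome only through the treatment. Exclusion is often the least credible of the three. A genetic variant that raises cholesterol, for example, may also act on disease through other pathways.

Watson et al. (2024) replace (A3) by a bound $\|\gamma\|_p\le\tau$ on the vector $\gamma$ of direct effects. Let $\alpha$ and $\beta$ be the coefficients from regressing the outcome and the treatment on the instruments. Their main result (Thm. 2) is that the sharp identified set for the average treatment effect (ATE) is the interval

$$\{t:\|\alpha-t\beta\|_p\le\tau\}. \tag{1}$$

Penn et al. (2025) extend this to arbitrary constraint sets and to nonlinear and multivariate treatments. Both papers assume that the treatment has the same effect on every unit. Watson et al. list this among the limitations of their work.

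If coefficients vary, each unit has its own pair $(\alpha,\beta)$ and hence its own interval (1). One would like to average these intervals. But each unit is observed only once, and the joint law of $(\alpha,\beta)$ cannot be recovered even from unlimited data (Masten, 2018). With an excluded instrument the difficulty can be avoided, because the effect is a ratio of two scalar coefficients whose joint law is identified. With leaky instruments, the endpoints of (1) depend on all the coefficients at once.

We show that the marginal law of each endpoint is identified anyway. If a candidate effect $t$ is infeasible for a unit, a hyperplane separates $\alpha-t\beta$ from the constraint set. The sign of the unit's first stage in the direction normal to that hyperplane tells us whether $t$ is too large or too small. The data determine the probabilities of these events, one hyperplane at a time, and a support theorem from tomography combines them. This gives sharp bounds on the ATE and on the distribution of effects, with no monotonicity assumption and no valid instrument.

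Sect. 2 describes the model and Sect. 3 states the results. Sect. 4 works through two examples. Sect. 5 reviews earlier work, Sect. 6 discusses limitations, and Sect. 7 concludes.

## 2 Problem Setup

**Notation.** We observe a treatment $X\in\mathbb R$, an outcome $Y\in\mathbb R$ and candidate instruments $Z\in\mathbb R^d$, with joint law $P$. Throughout, $K\subseteq\mathbb R^d$ is a known nonempty closed convex set, with support function $h(w):=\sup_{x\in K}w\cdot x$. A finite signed measure $\sigma$ has an *exponential moment* if $\int e^{c\|x\|}\,d|\sigma|<\infty$ for some $c>0$.

**The Heterogeneous Leaky IV Setting.** The structural equations are

$$X=\beta\cdot Z+\epsilon_x,\qquad Y=\gamma\cdot Z+\theta X+\epsilon_y, \tag{2}$$

where $U:=(\beta,\gamma,\theta,\epsilon_x,\epsilon_y)$ is a latent random vector with $\mathbb E|\theta|<\infty$. Its components may depend on one another in any way. The ATE is $\mathbb E\theta$. We use the following conditions.

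- **(A2)** *No confounding:* $Z$ is independent of $U$.
- **(A3$'_K$)** *$K$-exclusion:* $\gamma\in K$ almost surely.
- **(A4)** *Rich support:* no nonzero polynomial $q$ satisfies $q(Z)=0$ almost surely.
- **(A5)** *Light tails:* for almost every $z$, the law of $(X,Y)$ given $Z=z$ has an exponential moment.

The last two conditions concern only $P$. Condition (A4) holds if the support of $Z$ contains a ball, however small, or a product of infinite sets. Condition (A5) holds, for instance, if $U$ is bounded or Gaussian. We do not impose relevance: a unit with $\beta=0$ simply has an unbounded interval.

A *model* is a law of $(Z,U)$ satisfying (A2). A *$K$-model* also satisfies (A3$'_K$). The *identified set* of a parameter is the set of its values over all $K$-models that induce $P$.

The reduced form is $Y=\alpha\cdot Z+\epsilon_r$, where $\alpha:=\theta\beta+\gamma$ and $\epsilon_r:=\theta\epsilon_x+\epsilon_y$. Define

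$$\gamma_t:=\alpha-t\beta,\qquad I:=\{t\in\mathbb R:\gamma_t\in K\},\qquad \theta^-:=\inf I,\qquad\theta^+:=\sup I .$$

The set $I$ is a random closed interval. Its endpoints may be infinite. They are measurable, because the condition $I\cap[a,b]\neq\emptyset$ is closed in $(\alpha,\beta)$. In a $K$-model, $\theta\in I$ almost surely.

Conversely, in any model, let $\tilde\theta\in I$ be integrable, with $(U,\tilde\theta)$ independent of $Z$. Then

$$\tilde U:=(\beta,\ \alpha-\tilde\theta\beta,\ \tilde\theta,\ \epsilon_x,\ \epsilon_r-\tilde\theta\epsilon_x) \tag{3}$$

defines a $K$-model with the same $X$ and $Y$.

## 3 Theory

We first treat general $K$, then specialize to norm constraints, and finally turn to estimation. All proofs are in Appx. A.

### 3.1 Convex exclusion

The data reveal how treatment and outcome respond jointly along any single direction in instrument space.

**Lemma 1** (*Observable projections*). Assume (A4) and (A5). In every model that induces $P$, the law of $(\alpha,\beta)$ has an exponential moment. For each $w\in\mathbb R^d$, the law of $(w\cdot\alpha,\,w\cdot\beta)$ is the same in all such models.

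This is the usual moment argument for random coefficients (Beran and Millar, 1994; Masten, 2018; Gaillac and Gautier, 2021). It determines the law of $\gamma_t$, and hence $\mathbb P(t\notin I)$. To locate the endpoints, we must split this probability into $\mathbb P(t>\theta^+)$ and $\mathbb P(t<\theta^-)$. The next observation does so on each half-space that misses $K$.

**Lemma 2** (*Side as a first-stage sign*). In a $K$-model, fix $t\in\mathbb R$ and $w$ with $h(w)<\infty$. Almost surely on the event $\{w\cdot\gamma_t>h(w)\}$,

$$t>\theta^+\iff w\cdot\beta<0 .$$

Both the event and the sign are functions of a pair covered by Lemma 1. The half-spaces overlap, however, so their probabilities cannot simply be added. We combine them with a version of the support theorem of Helgason (1965). Its proof adapts that of Strichartz (1982) to unbounded $K$.

**Lemma 3** (*Exterior uniqueness*). Let $\sigma$ be a finite signed measure on $\mathbb R^d$ with an exponential moment. Suppose that $\int\varphi(w\cdot x)\,d\sigma(x)=0$ whenever $h(w)<\infty$ and $\varphi$ is continuous, of polynomial growth, and zero on $(-\infty,h(w)]$. Then $\sigma(K^c)=0$.

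**Theorem 1** (*Identifiability*). Assume (A4) and (A5), and suppose that some $K$-model induces $P$.

1. All $K$-models that induce $P$ give the same law to $\theta^-$, and the same law to $\theta^+$.
2. If $K$ is compact, then $I\neq\emptyset$ almost surely in every model that induces $P$.

It follows that $\Theta^-:=\mathbb E\theta^-\in[-\infty,\infty)$ and $\Theta^+:=\mathbb E\theta^+\in(-\infty,\infty]$ are functions of $P$ and $K$ alone. This leads to our main result.

**Theorem 2** (*ATE bounds*). Under the conditions of Thm. 1, the identified set of the ATE is exactly

$$[\Theta^-,\Theta^+]\cap\mathbb R .$$

If both bounds are finite, then for every $t$ the identified set of $\mathbb P(\theta\le t)$ is exactly

$$\big[\mathbb P(\theta^+\le t),\ \mathbb P(\theta^-\le t)\big].$$

By (3), an oracle that knew every unit's reduced form could do no better. The information lost by observing each unit once does not widen the bounds at all.

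### 3.2 Scalar and vector $\tau$-exclusion

The scalar $\tau$-exclusion of Watson et al. is the case $K=\{x:\|x\|_p\le\tau\}$, with $1\le p\le\infty$. Their vector $\tau$-exclusion is the case of a box. Zero thresholds, unrestricted instruments and sign constraints are all covered by Thm. 2 as it stands. When the coefficients are constant, $I$ is deterministic and we recover their bounds.

Their minimum feasible threshold also has a counterpart here.

**Corollary 1.** Assume (A4) and (A5). Suppose the true model has $\beta\ne0$ almost surely and $\mathbb E[\|\alpha\|_p/\|\beta\|_p]<\infty$. Under scalar $\tau$-exclusion, the identified set is nonempty if and only if

$$\tau\ge\check\tau_p:=\operatorname{ess\,sup}\ \min_t\|\alpha-t\beta\|_p .$$

When the observables have finite variances, the population regression coefficients are $\mathbb E\alpha$ and $\mathbb E\beta$. Applying (1) to heterogeneous data therefore gives

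$$I_{\rm cov}:=\{t:\|\mathbb E\alpha-t\,\mathbb E\beta\|_p\le\tau\}.$$

This interval can miss the ATE if $\beta$ varies (see Sect. 4). If $\beta$ is constant, it is valid but generally too wide.

**Corollary 2.** Under the conditions of Thm. 2 with scalar $\tau$-exclusion, suppose $\beta\neq0$ is constant. Then $[\Theta^-,\Theta^+]\subseteq I_{\rm cov}$. For $1<p<\infty$, the inclusion is strict at both ends unless $\alpha$ lies almost surely on one line parallel to $\beta$.

For $p=2$, the bounds have a closed form in terms of the Wald ratio along a random direction.

**Corollary 3.** Under the conditions of Thm. 2 with $p=2$, suppose $\Theta^\pm$ are finite. Let $W\sim\mathcal N(0,\mathrm{Id})$ be independent of $U$, and put $R:=(W\cdot\alpha)/(W\cdot\beta)$. Then

$$\Theta^\pm=\lim_{s\downarrow0}\frac{\mathbb E\sin(sR)}{s}\ \pm\ \frac12\int_{\mathbb R}\mathbb P\big(\|\gamma_t\|_2\le\tau\big)\,dt .$$

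The laws of $R$ and $\gamma_t$ are both determined by the projections in Lemma 1.

The next result shows that Thm. 1 cannot be extended to the joint law of the endpoints, and that (A4) cannot be weakened.

**Proposition 1** (*Limits of identification*). Let $p=2$, $d\ge2$ and $\tau>0$, and fix the law of $Z$.

1. There are two $K$-models with bounded $U$ that induce the same $P$ but have different values of $\mathbb E[\theta^-\theta^+]$.
2. If (A4) fails, there are two such models with different values of $\mathbb E\theta^+$.

### 3.3 Inference

Consider scalar $\tau$-exclusion and $n$ independent draws from $P$. Fix $d$, $p$, $0<\tau_0<\tau$ and $M\ge2$. Let $\mathcal R$ be the class of models in which

$$\|\gamma\|_p\le\tau_0,\qquad|\theta|\le M,\qquad 1/M\le\|\beta\|_p\le M \tag{4}$$

almost surely, $\mathbb E\exp\{(|\epsilon_x|+|\epsilon_y|)/M\}\le M$, and $Z$ has a density that is at least $1/M$ on $[0,1]^d$. The targets are the bounds $\Theta^\pm$ at the analyst's threshold $\tau$. In this section and its proofs, positive constants $c,C$ depend only on $(d,p,\tau_0,\tau,M)$ and may change from line to line.

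Call a polynomial in $(\alpha,\beta)$ *observable* if it is a linear combination of terms $(w\cdot\beta)^i(w\cdot\alpha)^j$, where $w$ may differ between terms. The mean of such a polynomial can be estimated by regressing the products $X^iY^j$ on monomials in $Z$. Let $S$ be the set of pairs $(\theta\beta+\gamma,\beta)$ allowed by (4). The following lemma is a constructive form of Thm. 1.

**Lemma 4** (*Endpoints as observable polynomials*). For each integer $m\ge1$ there are observable polynomials $\Pi_m^\pm$ of degree at most $Cm$ with

$$\sup_S|\Pi_m^\pm-\theta^\pm|\le C/m .$$

For $p=2$, the right side can be replaced by $Ce^{-cm}$.

**Theorem 3** (*Rates*). For either sign, let $r_n:=\inf_{\hat\Theta}\sup_{\mathcal R}\mathbb E|\hat\Theta-\Theta^\pm|$. The following hold for all large $n$.

1. For every $p$, $\ r_n\le C\log\log n/\log n$.
2. For $p\in\{1,\infty\}$ and $d\ge2$, $\ r_n\ge c\log\log n/\log n$.
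3. For $p=2$, $\ r_n\le n^{-c/\log\log n}$. On the subclass with $|\epsilon_x|,|\epsilon_y|\le M$, the risk is at most $n^{-c}$.

The choice of norm thus affects how quickly the bounds can be learned. The upper bounds also give confidence sets. Widen each estimated endpoint by $2/a$ times its risk bound. By Markov's inequality, the result covers the whole identified set with probability at least $1-a$, uniformly over $\mathcal R$.

## 4 Examples

Both examples are exact population calculations, with Gaussian $Z$ and Gaussian residuals.

**Wrong Sign.** Let $d=1$, $\gamma=0$ and $\tau=1$. Half of the units have $(\beta,\theta)=(1,3)$ and half have $(\beta,\theta)=(9,-1)$, so the ATE is $1$. Here $\mathbb E\alpha=-3$ and $\mathbb E\beta=5$, which gives $I_{\rm cov}=[-0.8,-0.4]$. The unit-level intervals are $[2,4]$ and $[-10/9,-8/9]$, so Thm. 2 gives $[4/9,14/9]$. It also shows that exactly half of the units have a negative effect.

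**Tighter Bounds.** Let $d=p=2$, $\beta=(1,0)$, $\theta=1$ and $\tau=1.3$. Let $\gamma=(0,\pm1.2)$ with equal probabilities. Then $I_{\rm cov}=[-0.3,2.3]$, which leaves the sign of the ATE open. Thm. 2 gives $[0.5,1.5]$. Every unit spends most of its leakage allowance on the second instrument, but this cancels in the covariances.

## 5 Related Work

Bounded direct effects in linear IV models were studied by Small (2007), Conley et al. (2012), Armstrong and Kolesár (2021), and Masten and Poirier (2021). Our starting point is Watson et al. (2024), whose interval we apply to each unit. Penn et al. (2025) allow nonconvex constraints and basis expansions of the treatment. The bounds in these papers concern a coefficient common to all units.

A second line of work relaxes exclusion under heterogeneous effects, mainly for discrete treatments and instruments. It includes Ramsahai (2012), Flores and Flores-Lagunes (2013), Diegert et al. (2026) and Duarte (2026). These methods do not need linear equations, but they use different sensitivity models and do not give the identified set for (2).

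The closest results concern random coefficients with an excluded instrument. Masten and Torgovitsky (2016) identify average effects when first-stage heterogeneity is scalar. Hoderlein et al. (2017) and Masten (2018) show that joint laws of coefficients are generally not identified. Masten also identifies the marginal law of the treatment coefficient, so the case $K=\{0\}$ of Thm. 1(1) is essentially his. Condition (A4) appears in Gaillac and Gautier (2021) for single equations with exogenous regressors.

Several of our tools are borrowed. Expectations of random intervals are a familiar source of identified sets (Beresteanu and Molinari, 2008), though usually the interval is observed. Boman and Lindskog (2009) present Strichartz's argument and apply support theorems to measures. The differential operator in the proof of Prop. 1 is that of John (1938). Polynomial approximation and moment matching for nonsmooth functionals go back to Lepski et al. (1999) and Cai and Low (2011). To our knowledge, the reduction in Lemma 2, the resulting identification of the endpoint laws, and the approximation in Lemma 4 are new.

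## 6 Discussion

Removing homogeneity has a price. Watson et al. need only zero covariances and finite variances, whereas we use full independence, (A4) and (A5). Prop. 1 shows that (A4) is necessary for $p=2$. We do not claim that (A5) is necessary.

Instruments with finitely many values, such as single genetic variants, violate (A4). Lemma 4 gives a partial substitute. If $Z$ is supported on a full grid with $k+1$ values per coordinate, the means of observable polynomials of degree at most $k$ are still identified. Among models satisfying (4) and (A5), $P$ then determines $\mathbb E\theta^\pm$ to within $C/k$, or $Ce^{-ck}$ for $p=2$. We do not give the exact identified set in that case.

Our estimators establish rates and have not been tuned or tested on data. We have no matching lower bound for $1<p<\infty$. Finally, the argument uses linearity within each unit, and Lemma 2 relies on the treatment being scalar.

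## 7 Conclusion

We have extended sharp leaky IV bounds to populations in which treatment effects, first stages and direct effects all vary jointly. For any closed convex leakage constraint, the data determine the law of each endpoint of the unit-level feasible interval. The means of these endpoints are the sharp bounds on the ATE. Exact bounds for finitely supported instruments and extensions to several treatments are left open.

## References

- Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quant. Econ.* 12.
- Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* 22.
- Beresteanu, A. and Molinari, F. (2008). Asymptotic properties for a class of partially identified models. *Econometrica* 76.
- Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.* 22.
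- Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Conley, T. G., Hansen, C. B. and Rossi, P. E. (2012). Plausibly exogenous. *Rev. Econ. Stat.* 94.
- Diegert, P., Masten, M. A. and Poirier, A. (2026). Assessing sensitivity to IV exclusion and exogeneity without first stage monotonicity. arXiv:2604.07604.
- Duarte, G. (2026). A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.
- Flores, C. A. and Flores-Lagunes, A. (2013). Partial identification of local average treatment effects with an invalid instrument. *J. Bus. Econ. Stat.* 31.
- Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.
- Helgason, S. (1965). The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Math.* 113.
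- Hoderlein, S., Holzmann, H. and Meister, A. (2017). The triangular model with random coefficients. *J. Econometrics* 201.
- John, F. (1938). The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- Masten, M. A. (2018). Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85.
- Masten, M. A. and Poirier, A. (2021). Salvaging falsified instrumental variable models. *Econometrica* 89.
- Masten, M. A. and Torgovitsky, A. (2016). Identification of instrumental variable correlated random coefficients models. *Rev. Econ. Stat.* 98.
- Penn, J., Gunderson, L. M., Bravo-Hermsdorff, G., Silva, R. and Watson, D. S. (2025). BudgetIV: Optimal partial identification of causal effects with mostly invalid instruments. *AISTATS*.
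- Ramsahai, R. R. (2012). Causal bounds and observable constraints for non-deterministic models. *J. Mach. Learn. Res.* 13.
- Small, D. S. (2007). Sensitivity analysis for instrumental variables regression with overidentifying restrictions. *J. Amer. Statist. Assoc.* 102.
- Strichartz, R. S. (1982). Radon inversion: variations on a theme. *Amer. Math. Monthly* 89.
- Watson, D. S., Penn, J., Gunderson, L. M., Bravo-Hermsdorff, G., Mastouri, A. and Silva, R. (2024). Bounding causal effects with leaky instruments. *UAI*.

## A Proofs

### A.1 Proof of Lemma 1

By (A2), for almost every $z$ the law of $(X,Y)$ given $Z=z$ is that of $(\beta\cdot z+\epsilon_x,\ \alpha\cdot z+\epsilon_r)$. By (A4), the set of $z$ where this and (A5) both hold lies in no hyperplane. It therefore contains $d+1$ affinely independent points. The vector $(\alpha,\beta,\epsilon_x,\epsilon_r)$ is a linear function of the pairs at those points, so it has an exponential moment by Hölder's inequality.

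Consequently

$$\mu_{ij}(z):=\mathbb E\big[(\beta\cdot z+\epsilon_x)^i(\alpha\cdot z+\epsilon_r)^j\big] \tag{5}$$

is a polynomial of degree at most $i+j$, equal to $\mathbb E[X^iY^j\mid Z=z]$ for almost every $z$. By (A4), $P$ determines this polynomial. Its homogeneous part of degree $i+j$, evaluated at $w$, is $\mathbb E[(w\cdot\beta)^i(w\cdot\alpha)^j]$. A law with an exponential moment is determined by its moments. ∎

### A.2 Proof of Lemma 2

On the stated event, $\gamma_t\notin K$, so $t\notin I$. Since $I$ is a closed interval containing $\theta$, we have $t>\theta^+$ if and only if $t>\theta$. Moreover,

$$(\theta-t)\,w\cdot\beta=w\cdot\gamma_t-w\cdot\gamma\ \ge\ w\cdot\gamma_t-h(w)>0 . \tag{6}$$

Hence $t>\theta$ if and only if $w\cdot\beta<0$. ∎

### A.3 Proof of Lemma 3

The set $D:=\{w:h(w)<\infty\}$ is a convex cone. Let $V$ be its span and $D^\circ$ its interior in $V$. If $V=\{0\}$, then $K=\mathbb R^d$ and there is nothing to prove. Otherwise $D^\circ$ is nonempty, and the convex function $h$ is continuous on it.

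If $x\notin K$, some $w\in D$ satisfies $w\cdot x>h(w)$. Take $w'\in D^\circ$. For $s>0$ we have $w+sw'\in D^\circ$ and $h(w+sw')\le h(w)+sh(w')$. So $w+sw'$ also separates $x$ from $K$ when $s$ is small. Thus

$$K^c=\bigcup_{w\in D^\circ}\{x:w\cdot x>h(w)\}. \tag{7}$$

Both the hypothesis and the conclusion therefore involve only the orthogonal projection of $\sigma$ onto $V$. We may assume $V=\mathbb R^d$.

Fix $w_0\in D^\circ$, a smooth function $\psi$ with compact support in $(h(w_0),\infty)$, and a multi-index $a$. Let $\varphi$ be the $|a|$-fold antiderivative of $\psi$ that vanishes to the left of its support. By continuity of $h$, the hypothesis gives $\int\varphi(w\cdot x)\,d\sigma=0$ for all $w$ near $w_0$. Since $\sigma$ has moments of every order, we may apply $\partial_w^a$ under the integral. At $w_0$ this gives

$$\int x^a\,\psi(w_0\cdot x)\,d\sigma(x)=0 .$$

The measure $\psi(w_0\cdot x)\,d\sigma(x)$ has an exponential moment, so its Fourier transform is real analytic. All derivatives of the transform vanish at the origin, so the measure is zero. As $\psi$ was arbitrary, the restriction of $\sigma$ to $\{w_0\cdot x>h(w_0)\}$ is zero. Countably many of the open sets in (7) cover $K^c$, which proves the claim. ∎

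### A.4 Proof of Thm. 1

*Part 1.* Fix $t$. In a $K$-model, define the measure

$$\nu_t(B):=\mathbb P(\gamma_t\in B,\ t>\theta^+).$$

It is concentrated on $K^c$, and it has an exponential moment by Lemma 1. For $w$ and $\varphi$ as in Lemma 3, Lemma 2 gives

$$\int\varphi(w\cdot x)\,d\nu_t(x)=\mathbb E\big[\varphi(w\cdot\alpha-t\,w\cdot\beta)\,\mathbf 1\{w\cdot\beta<0\}\big].$$

By Lemma 1, the right side is determined by $P$. Let $\nu_t'$ be the corresponding measure in a second $K$-model that induces $P$. Lemma 3 applies to $\nu_t-\nu'_t$ and gives $\nu_t(K^c)=\nu'_t(K^c)$. So $\mathbb P(\theta^+<t)$ is the same in both models, for every $t$. Replacing $X$ by $-X$ turns $I$ into $-I$, which gives the claim for $\theta^-$.

*Part 2.* Let $W\sim\mathcal N(0,\mathrm{Id})$ be independent of $U$, and put

$$E_\varepsilon:=\{W\cdot\alpha>h(W)+1,\ |W\cdot\beta|\le\varepsilon\}.$$

In a $K$-model, $E_\varepsilon$ implies $\theta\,W\cdot\beta>1$, and hence $|\theta|>1/\varepsilon$. Since $\theta$ is integrable, $\mathbb P(E_\varepsilon)=o(\varepsilon)$ as $\varepsilon\downarrow0$. By Lemma 1, the same holds in every model that induces $P$.

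Fix a pair $(\alpha,\beta)$ with $I=\emptyset$. Then $\alpha$ lies outside the closed convex set $K+\mathbb R\beta$. Separating and rescaling, we find $w_0$ with $w_0\cdot\beta=0$ and $w_0\cdot\alpha>h(w_0)+2$. Since $h$ is continuous, $w\cdot\alpha>h(w)+1$ on a ball centered at $w_0$. The hyperplane $\{w\cdot\beta=0\}$ (all of $\mathbb R^d$ if $\beta=0$) passes through that center. Hence

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}\,\mathbb P(E_\varepsilon\mid\alpha,\beta)>0 .$$

By Fatou's lemma, such pairs have probability zero. ∎

### A.5 Proof of Thm. 2

*Validity.* In any $K$-model that induces $P$, we have $\theta^-\le\theta\le\theta^+$. By Thm. 1, the laws of the endpoints do not depend on the model. Both parameters therefore lie in the stated intervals.

*Sharpness.* Fix one such model. For $s\in\mathbb R$, let $\tilde\theta_s$ be the point of $I$ nearest to $\theta+s$. Then $\tilde\theta_0=\theta$ and $|\tilde\theta_s-\tilde\theta_{s'}|\le|s-s'|$. So $\tilde\theta_s$ is integrable and its mean is continuous in $s$. By monotone convergence, the mean tends to $\Theta^\pm$ as $s\to\pm\infty$. Through (3), every value strictly between the bounds is the ATE of a $K$-model that induces $P$. A finite bound is attained by $\tilde\theta=\theta^\pm$.

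If both bounds are finite, let $\tilde\theta$ equal $\theta^+$ with probability $\lambda$ and $\theta^-$ otherwise, using an independent coin. As $\lambda$ ranges over $[0,1]$, $\mathbb P(\tilde\theta\le t)$ ranges over the second interval. ∎

### A.6 Proof of Corollaries 1–3

*Corollary 1.* We have $I\neq\emptyset$ almost surely if and only if $\tau\ge\check\tau_p$. Necessity now follows from Thm. 1(2). For sufficiency, any minimizer $t$ of $\|\alpha-t\beta\|_p$ lies in $I$ and satisfies $|t|\,\|\beta\|_p\le2\|\alpha\|_p$. The point of $I$ nearest to zero is therefore integrable, and we use it in (3). ∎

*Corollary 2.* Since $|\theta^\pm-\theta|\le2\tau/\|\beta\|_p$, the bounds are finite. The vector $\alpha-\theta^\pm\beta$ lies in $K$, and by convexity so does its mean $\mathbb E\alpha-\Theta^\pm\beta$. Hence $\Theta^\pm\in I_{\rm cov}$. For $1<p<\infty$ the norm is strictly convex, so this mean has norm less than $\tau$ unless $\alpha-\theta^\pm\beta$ is almost surely constant. In that case $\alpha$ lies on a line parallel to $\beta$. ∎

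*Corollary 3.* Finite bounds force $\beta\ne0$ almost surely. By Tonelli's theorem, the integral equals $\mathbb E[\theta^+-\theta^-]$. The midpoint of $I$ is $\check\theta:=\alpha\cdot\beta/\|\beta\|_2^2$, which is integrable.

The vector $\alpha-\check\theta\beta$ is orthogonal to $\beta$. Given $U$, the ratio $R$ is therefore Cauchy with location $\check\theta$ and scale $b:=\|\alpha-\check\theta\beta\|_2/\|\beta\|_2$, or constant if $b=0$. For $s>0$,

$$\mathbb E[\sin(sR)\mid U]=e^{-sb}\sin(s\check\theta).$$

After division by $s$, this is bounded by $|\check\theta|$ and tends to $\check\theta$ as $s\downarrow0$. Dominated convergence finishes the proof. ∎

### A.7 Proof of Prop. 1

In both parts we set $\theta=0$, $\epsilon_x=0$ and $\gamma=\alpha$. Any law with $\|\alpha\|_2<\tau$ then gives a $K$-model. Write $e_1,e_2$ for the first two coordinate vectors.

*Part 1.* Set $\epsilon_y=0$. Choose an open ball $O\subset\mathbb R^{2d}$ around $(\alpha,\beta)=(\tau e_2/2,\,e_1)$ on which $\|\alpha\|_2<\tau$ and $\alpha_1\beta_2-\alpha_2\beta_1<0$. Let $f$ be the uniform density on $O$. Let $\psi\ge0$ be smooth, nonzero and compactly supported in $O$, and put

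$$\mathcal D:=\partial_{\alpha_1}\partial_{\beta_2}-\partial_{\alpha_2}\partial_{\beta_1}.$$

For small $\varepsilon$, the functions $f\pm\varepsilon\mathcal D\psi$ are probability densities. The Fourier transform of $\mathcal D\psi$ at $(a,b)$ has the factor $a_1b_2-a_2b_1$, so it vanishes at every $(sz,s'z)$. The two densities thus give the same law to $(\alpha\cdot z,\beta\cdot z)$ for every $z$, and so induce the same $P$.

The endpoints are the roots of $\|\alpha-t\beta\|_2^2=\tau^2$, so on $O$

$$\theta^-\theta^+=\frac{\|\alpha\|_2^2-\tau^2}{\|\beta\|_2^2},\qquad \mathcal D(\theta^-\theta^+)=-\frac{4(\alpha_1\beta_2-\alpha_2\beta_1)}{\|\beta\|_2^4}>0 .$$

Integration by parts gives $\int\theta^-\theta^+\,\mathcal D\psi>0$, so the two means differ.

*Part 2.* Suppose $q(Z)=0$ almost surely, where $q$ has degree $k\ge1$ and leading form $q_k$. Choose a unit vector $v$ with $q_k(v)\ne0$, and a constant unit vector $\beta$ orthogonal to $v$. Then

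$$\theta^+=\alpha\cdot\beta+\sqrt{G(\alpha)},\qquad G(\alpha):=\tau^2-\|\alpha\|_2^2+(\alpha\cdot\beta)^2 .$$

At $\alpha=sv$, as $s\uparrow\tau$, the chain rule gives

$$q_k(\partial_\alpha)\sqrt G=c_k\,q_k(-2sv)\,G^{1/2-k}+O(G^{3/2-k}),$$

with $c_k\neq0$. This is unbounded, while the linear term of $\theta^+$ contributes a constant. So $q_k(\partial_\alpha)\theta^+$ has a fixed nonzero sign on some open ball $O$ in $(\epsilon_y,\alpha)$-space on which $\|\alpha\|_2<\tau$.

Let $\tilde q(z_0,z):=z_0^kq(z/z_0)$, a homogeneous polynomial. With $f$ and $\psi$ as before on this ball, consider the densities $f\pm\varepsilon\,\tilde q(\partial_{\epsilon_y},\partial_\alpha)\psi$. The Fourier transform of the perturbation at $(s,sz)$ has the factor $s^kq(z)$. Hence both densities induce the same $P$. Since $\theta^+$ does not depend on $\epsilon_y$,

$$\int\theta^+\,\tilde q(\partial)\psi=(-1)^k\int\psi\;q_k(\partial_\alpha)\theta^+\ne0 .\qquad∎$$

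### A.8 Proof of Lemma 4

We use two elementary facts. Write $\|Q\|_1$ for the sum of the absolute coefficients of a polynomial $Q$.

- **(F1)** If $\deg Q\le k$, with $k\geq1$, then $\|Q\|_1$ is at most $e^{Ck}$ times the $L_2$ norm of $Q$ on a fixed cube. This follows by expanding $Q$ in products of Legendre polynomials.
- **(F2)** Observable polynomials of bounded degree form a finite-dimensional space. They are therefore closed under differentiation and integration with respect to a parameter. Every polynomial in $\gamma_t$ is observable, since powers of linear forms span all polynomials.

The map $\beta\mapsto-\beta$ preserves $S$ and turns $I$ into $-I$, so it suffices to treat $\theta^+$. Put $T:=M+3\tau M$. On $S$ we have $I\subset[-T,T]$, and hence

$$\theta^+=T-\int_{-T}^T\mathbf 1\{t>\theta^+\}\,dt . \tag{8}$$

Choose $A\ge1$ so that $K$, $\beta$ and $\gamma_t$ lie in the Euclidean ball of radius $A$ about the origin, for all $(\alpha,\beta)\in S$ and $|t|\le T$. All estimates below are uniform over this range.

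*Step 1: localization.* Let $h_0$ be the support function of $K_0:=\{\|x\|_p\le\tau_0\}$. The compact set $F:=\{x\in[-2A,2A]^d:\|x\|_p\ge\tau\}$ is disjoint from $K_0$. So there are unit vectors $w_1,\dots,w_N$ and $\delta\in(0,1)$ such that the half-spaces $\{w_j\cdot x>h_0(w_j)+3\delta\}$ cover $F$.

Take Lipschitz functions $g_j:\mathbb R^d\to[0,1]$ that vanish off the respective half-spaces and sum to one on $F$. Put $G_j:=g_j\mathbf 1_{K^c}$. Since $\gamma\in K_0$, inequality (6) holds with $h_0$ in place of $h$. The argument of Lemma 2 then gives

$$\mathbf 1\{t>\theta^+\}=\sum_{j=1}^NG_j(\gamma_t)\,\mathbf 1\{w_j\cdot\beta<0\}. \tag{9}$$

We approximate each summand separately and drop the index $j$. Define

$$u:=w\cdot\gamma_t-h_0(w)-2\delta,\qquad v:=-w\cdot\beta,\qquad\delta_1:=\frac{\delta}{2T},\qquad A_1:=2A+2 .$$

Then $|u|,|v|\le A_1$. By the support of $g$, and by (6) with $h_0$,

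$$G(\gamma_t)\ne0\ \Rightarrow\ u>\delta,\qquad\qquad u\ge-\delta\ \Rightarrow\ |v|\ge\delta_1. \tag{10}$$

*Step 2: smoothing $G$.* We use a Jackson kernel. Let $J$ be the density on $[-1,1]$ proportional to $(\mathsf T_{2m+1}(y)/y)^4$, where $\mathsf T_{2m+1}$ is the Chebyshev polynomial. The ratio $|\mathsf T_{2m+1}(y)/y|$ is at most $\min(2m+1,1/|y|)$, and is at least $cm$ for $|y|\le c/m$. So $J$ has second moment at most $C/m^2$.

Let $\xi/(3A)$ have independent coordinates with density $J$. For $x\in[-A,A]^d$, put

$$Q(x):=\mathbb E\big[G(x-\xi)\,\mathbf 1\{x-\xi\in[-2A,2A]^d\}\big].$$

This is the integral over $[-2A,2A]^d$ of $G$ against a polynomial kernel, so $Q$ is a polynomial of degree at most $Cm$. It takes values in $[0,1]$ on $[-A,A]^d$, so $\|Q\|_1\le e^{Cm}$ by (F1). The Lipschitz property of $g$ and Chebyshev's inequality give

$$|Q(x)-G(x)|\le C/m+C\big(1+m\operatorname{dist}(x,\partial K)\big)^{-2}.$$

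The function $t\mapsto\|\gamma_t\|_p$ is convex, is at most $\tau_0$ at $\theta$, and equals $\tau$ at $\theta^\pm$. Therefore

$$\big|\|\gamma_t\|_p-\tau\big|\ge\frac{\tau-\tau_0}{2T}\,\min_\pm|t-\theta^\pm| .$$

The left side is at most $C\operatorname{dist}(\gamma_t,\partial K)$. Integrating in $t$, we obtain

$$\int_{-T}^T|Q(\gamma_t)-G(\gamma_t)|\,dt\le C/m. \tag{11}$$

*Step 3: a polynomial step function.* For an integer $L\geq1$, let

$$s(x):=b_L\int_{-2A_1}^x\Big(1-\frac{y^2}{4A_1^2}\Big)^L dy,$$

where $b_L\le C\sqrt L$ is chosen so that $s(2A_1)=1$. Then $0\le s\le1$ on $[-A_1,A_1]$.

Choose $c_1>0$ with $1-\delta_1^2/(4A_1^2)\le e^{-3c_1}$. For a small fixed $\rho\in(0,1)$, the modulus of $1-y^2/(4A_1^2)$ is at most $e^{c_1/2}$ within complex distance $\rho$ of $[-A_1,A_1]$. It is at most $e^{-2c_1}$ within distance $\rho$ of $\{x\in\mathbb R:\delta_1\le|x|\le A_1\}$. Direct integration and Cauchy's estimates for $s'$ give, for $l\ge1$,

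$$\begin{aligned}
|s(x)-\mathbf 1\{x>0\}|&\le Ce^{-2c_1L}&&\text{if }\delta_1\le|x|\le A_1,\\
|s^{(l)}(x)|&\le C\,l!\,\rho^{-l}e^{-c_1L}&&\text{if }\delta_1\le|x|\le A_1,\\
|s^{(l)}(x)|&\le C\,l!\,\rho^{-l}e^{c_1L}&&\text{if }|x|\le A_1 .
\end{aligned} \tag{12}$$

By (10) and (12),

$$\big|Q(\gamma_t)s(u)s(v)-G(\gamma_t)\mathbf 1\{v>0\}\big|\le|Q(\gamma_t)-G(\gamma_t)|+Ce^{-2c_1L}. \tag{13}$$

*Step 4: an observable correction.* The polynomial $Q(\gamma_t)s(u)s(v)$ need not be observable. Let $s_l$ be the $l$-fold antiderivative of $s$ from the point $-A_1$, with $s_0=s$. Define

$$\Lambda_t:=\sum_{l=0}^{\deg Q}\frac{[(-\beta\cdot\nabla)^lQ](\gamma_t)}{l!}\;s_l(u)\,s^{(l)}(v). \tag{14}$$

We claim that $\Lambda_t$ is observable. By linearity, we may take $Q$ homogeneous of degree $i$. For every $w'\in\mathbb R^d$, the polynomial

$$s_i\big(w'\cdot\gamma_t-h_0(w)-2\delta\big)\;s(-w'\cdot\beta)$$

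is observable. Apply $Q(\nabla_{w'})$ at $w'=w$. On functions of $(u,v)$, this operator acts as

$$Q(\gamma_t\partial_u-\beta\partial_v)=\sum_{l=0}^i\frac{[(-\beta\cdot\nabla)^lQ](\gamma_t)}{l!}\,\partial_u^{\,i-l}\partial_v^{\,l}.$$

The result is (14), which is therefore observable by (F2). Its degree is at most $C(m+L)$.

The term $l=0$ in (14) is the polynomial in (13). We show that the other terms are negligible. Let $l\ge1$.

- If $u\ge-\delta$, then $|v|\ge\delta_1$ by (10). We use $|s_l(u)|\le(2A_1)^l/l!$ and the second line of (12).
- If $u<-\delta$, the first line of (12) gives $|s_l(u)|\le Ce^{-2c_1L}(2A_1)^l/l!$. We combine this with the third line.

In both cases,

$$|s_l(u)\,s^{(l)}(v)|\le C(2A_1/\rho)^le^{-c_1L}.$$

The first factors in (14) are the coefficients of $y\mapsto Q(\gamma_t-y\beta)$. Their absolute values sum to at most $\|Q\|_1(2A)^{\deg Q}\le e^{Cm}$. Since $l\le Cm$, the terms with $l\ge1$ total at most $e^{Cm-c_1L}$.

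Take $L$ to be a sufficiently large constant multiple of $m$. Restore the index $j$ and set

$$\Pi_m^+:=T-\sum_{j=1}^N\int_{-T}^T\Lambda_{j,t}\,dt .$$

This polynomial is observable and has degree at most $Cm$. By (8), (9), (11) and (13), its error is at most $C/m$.

*Step 5: the case $p=2$.* We approximate the midpoint and the length of $I$ separately.

The midpoint is $\alpha\cdot\beta/\|\beta\|_2^2$. Each polynomial $(\alpha\cdot\beta)\|\beta\|_2^{2j}$ is a multiple of $\partial_t\|\gamma_t\|_2^{2j+2}$ at $t=0$, and so is observable. The series $1/x=M^{-2}\sum_{j\ge0}(1-x/M^2)^j$ converges geometrically on $[M^{-2},M^2]$. Truncating it after $m$ terms gives error $Ce^{-cm}$.

For the length, put $r:=\min_t\|\gamma_t\|_2\le\tau_0$ and $\eta:=\min\{1,\tau^2-\tau_0^2\}/2$. The function

$$\ell(x):=2\sqrt{\tau^2-x-r^2}\,/\,\|\beta\|_2$$

is analytic near the complex disc $|x|\le\eta$ and bounded by $C$ on it. For real $x$ in this disc, $\ell(x)$ is the length of $\{t:\|\gamma_t\|_2^2\le\tau^2-x\}\subset[-T,T]$. We must approximate $\ell(0)$. Define the entire functions

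$$\kappa(x):=e^{-mx^2}\,\frac{\sin(mx)}{\pi x},\qquad\Phi(y):=\int_{-\eta}^{\tau^2-y}\kappa(x)\,dx .$$

Since $\int_{|x|>\eta}|\kappa|\le Ce^{-m\eta^2}$, Fubini's theorem gives

$$\int_{-T}^T\Phi(\|\gamma_t\|_2^2)\,dt=\int_{-\eta}^{\eta}\kappa(x)\ell(x)\,dx+O(e^{-m\eta^2}). \tag{15}$$

Move the path on the right to the lower semicircle of radius $\eta$, and write $\sin(mx)=(e^{imx}-e^{-imx})/(2i)$. Moving the $e^{imx}$ term to the upper semicircle contributes $\ell(0)$ through the residue at zero. On each remaining arc, with $x=a+ib$, the exponential factor has modulus

$$e^{-m(a^2-b^2+|b|)}\le e^{-m\eta^2},$$

because $|b|\le1/2$. So (15) equals $\ell(0)+O(e^{-m\eta^2})$.

Finally, $|\Phi(y)|\le e^{Cm}$ for complex $|y|\le2A^2$. Its Taylor polynomial of degree $Cm$, with $C$ large enough, is therefore within $e^{-m}$ of $\Phi$ on $[0,A^2]$. Substituting this polynomial on the left of (15) gives an observable polynomial, by (F2). ∎

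### A.9 Proof of Thm. 3

*Upper bounds.* Let $k$, with $2\le k\le Cm$, bound the degree of $\Pi:=\Pi_m^\pm$. The set $S$ contains a cube, and $|\Pi|\le C$ on $S$. So $\|\Pi\|_1\le e^{Ck}$ by (F1).

For a multi-index $a$ and $0\le i\le|a|$, let $H_{i,a}(\alpha,\beta)$ be the coefficient of $z^a$ in $(\beta\cdot z)^i(\alpha\cdot z)^{|a|-i}$. These polynomials span the observable ones. They involve disjoint sets of monomials and have positive integer coefficients. Hence

$$\Pi=\sum_{|a|\le k}\sum_i c_{i,a}H_{i,a},\qquad\sum|c_{i,a}|\le\|\Pi\|_1\le e^{Ck}.$$

By (5), $\mathbb EH_{i,a}$ is the coefficient of $z^a$ in $\mu_{i,|a|-i}$.

Let $\phi(z)$ be the vector of monomials of degree at most $k$, multiplied by $\mathbf 1\{z\in[0,1]^d\}$. By (F1) and the density bound, the smallest eigenvalue of $\mathbb E[\phi(Z)\phi(Z)^\top]$ is at least $\lambda:=e^{-Ck}$. The entries of $\phi$ are bounded by one. By Chebyshev's inequality, the sample matrix has smallest eigenvalue at least $\lambda/2$, except with probability at most $e^{Ck}/n$.

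On the exceptional event, report zero. Otherwise, estimate the coefficients of each $\mu_{ij}$ with $i+j\le k$ by least squares regression of $X^iY^j$ on $\phi(Z)$. Substitute these into $\sum c_{i,a}\mathbb EH_{i,a}$ and clip the result to $[-T,T]$. Call this estimator $\hat\Theta$.

Each least squares error is the inverse sample matrix applied to an average of independent copies of $\phi(Z)(X^iY^j-\mu_{ij}(Z))$, which has mean zero. On the cube, $|X|+|Y|\le C(1+|\epsilon_x|+|\epsilon_y|)$. These vectors therefore have second moment at most $k^{Ck}$, and

$$\mathbb E|\hat\Theta-\Theta^\pm|\le\sup_S|\Pi-\theta^\pm|+k^{Ck}/\sqrt n .$$

Take $m=\lfloor c\log n/\log\log n\rfloor$, with $c$ small enough that the last term is at most $n^{-1/4}$. Lemma 4 then gives part 1 and the first claim of part 3. With bounded residuals, $k^{Ck}$ improves to $e^{Ck}$, and $m=\lfloor c\log n\rfloor$ gives the second claim.

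*Lower bound.* We use the following result (Cai and Low, 2011, Lemma 1, together with Bernstein's bound on the best polynomial approximation of $|x|$). For each even $k\geq 2$, there are two laws on $[-1,1]$ whose first $k$ moments agree and whose means of $|x|$ differ by at least $c/k$.

Let $V/\tau_0$ follow one of these two laws. Let $Z$ be uniform on $[0,1]^d$ and let $\epsilon_y\sim\mathcal N(0,1)$, with $V,Z,\epsilon_y$ independent. Set $\theta=\epsilon_x=0$ and

$$(\beta,\gamma)=\begin{cases}(e_1,\ Ve_2)&\text{if }p=1,\\ \big(e_1+e_2,\ V(e_1-e_2)\big)&\text{if }p=\infty.\end{cases}$$

Both choices for the law of $V$ give models in $\mathcal R$. For either $p$, we have $\|\gamma_t\|_p=|t|+|V|$, so $\theta^\pm=\pm(\tau-|V|)$. The targets in the two models thus differ by at least $c/k$.

Given $Z$, the treatment is the same constant in both models, and $Y=\zeta V+\epsilon_y$ for a known $\zeta$ with $|\zeta|\le1$. Let $\mathrm{He}_j$ denote the Hermite polynomials. Then

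$$e^{xy-x^2/2}=\sum_{j\ge0}\frac{x^j\,\mathrm{He}_j(y)}{j!},\qquad\mathbb E|\mathrm{He}_j(\epsilon_y)|\le\sqrt{j!}.$$

Put $x=\zeta V$ and average over $V$. The terms with $j\le k$ agree in the two models. So the total variation distance for one observation is at most $\sum_{j>k}\tau_0^j/\sqrt{j!}$. For an even $k$ close to $C\log n/\log\log n$, with $C$ large enough, this is at most $1/(2n)$.

The laws of the two samples are then within total variation $1/2$. Le Cam's two-point bound gives $r_n\ge c/k$, which proves part 2. ∎
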